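\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defin}{Definition}
\newtheorem{assmpt}{Assumption}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rp}{\mathbb{R}_{\ge 0}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Ki}{\mathcal{K}_\infty}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Pw}{\mathsf{P}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\sgn}{sgn}
\allowdisplaybreaks

\title{Lyapunov Characterization of Input-Power-to-State Stability\\ of Time-Varying Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
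A time-varying system with a dissipation-form ISS-Lyapunov function is input-power-to-state stable (IPSS). Haimovich, Liu, Russo and Mancilla-Aguilar, who proved this, asked whether the converse holds under weak assumptions, and whether IPSS is the same as input-to-state stability (ISS) together with integral ISS (iISS). This paper answers both questions for locally bounded Carath\'eodory dynamics. We prove that (a) a locally Lipschitz dissipation-form function exists if and only if the system is IPSS under relaxed (measure-valued) inputs, and it can be taken smooth if the dynamics are continuous; (b) ordinary IPSS is enough if the system is scalar, or input-affine, or satisfies a local one-sided Osgood condition, but not for all continuous planar systems; (c) ISS and iISS together do not imply IPSS, whereas iISS together with an integral-to-integral estimate is equivalent to it; and (d) ISS alone yields a dissipation-form function under integrability and one-sided Osgood conditions that are uniform in time, neither of which can be dropped.
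\end{abstract}

\section{Introduction}

Input-to-state stability (ISS) \cite{Son89} and integral ISS (iISS) \cite{Son98,ASW00} estimate the state of a system by a decaying transient plus a term that measures the input. The measure is amplitude for ISS and total energy for iISS. An endless train of ever taller and narrower pulses can have infinite amplitude and energy, and yet deliver a bounded amount of energy per unit time. State estimates in terms of moving averages of the input are designed for such signals \cite{GPCG16,EF24}.

Haimovich, Liu, Russo and Mancilla-Aguilar \cite{HLRM25} introduced the corresponding notion of input-power-to-state stability (IPSS) for time-varying systems $\dot x=f(t,x,u)$. They proved that a dissipation-form ISS-Lyapunov function implies IPSS whenever $f$ is a locally bounded Carath\'eodory function. In the opposite direction, they obtained such a function from ISS when $f$ is Lipschitz in $(x,u)$ on bounded sets, uniformly over all $t\ge0$, and continuous off a null set of times. Under these stronger hypotheses IPSS coincides with ISS. For the systems on which the two notions can differ, two questions were left open in \cite{HLRM25}. Does IPSS imply the existence of a dissipation-form function? Is IPSS equivalent to ISS together with iISS?

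The converse theorems known to us do not answer these questions. For time-invariant Lipschitz systems, ISS is equivalent to the existence of a smooth ISS-Lyapunov function in either implication or dissipation form \cite{SW95}, and the decay can be made exponential \cite{PW96}. For time-varying systems the two forms differ: ISS is characterized in \cite{ELW00} by the implication form, and it need not imply iISS \cite{ELW00,HM19}. Lyapunov methods for time-varying evolution equations are developed in \cite{HMWDH25}, with constructions for linear and semilinear classes. The recent converse theorem of \cite{BM26} covers a wide class of infinite-dimensional systems, but it assumes a Lipschitz flow and gives the implication form. The converse theorems for convex-valued differential inclusions in \cite{CLS98,TP00,BR05} concern asymptotic stability and involve no supply rate.

Our main result, Theorem~\ref{thm:main}, turns the sufficient condition of \cite{HLRM25} into an equivalence with no additional assumption on $f$: a dissipation-form function exists exactly when the IPSS estimate holds for relaxed inputs. Theorem~\ref{thm:converse} shows that ordinary inputs suffice for scalar systems, for input-affine systems, and under a local one-sided Osgood condition. The last case includes all locally Lipschitz $f$, with no uniformity in time. A continuous planar example shows that some such hypothesis is needed. The second question has a negative answer, already for a scalar system with bounded and locally Lipschitz $f$. Theorem~\ref{thm:iISS} shows that the answer becomes positive when ISS is replaced by its integral-to-integral variant. Finally, Theorem~\ref{thm:ISS} derives a dissipation-form function from ISS under uniform integrability and a uniform one-sided Osgood condition, which are weaker than the hypotheses in \cite{HLRM25}.

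The proofs use several classical ideas. The Lyapunov function is an available storage in the sense of Willems \cite{Wil72}. Its Lipschitz continuity comes from admitting arbitrary curves and charging them for their failure to solve the equation, a device that goes back to Okamura (see \cite{Yos66}) and to Vrko\v{c}'s work on integral stability \cite{Vrk59}. Robustness is obtained from convexity and compactness, as in \cite{CLS98,TP00}. What has to be added here is a way of converting a bound on power over sliding windows into an additive cost, uniformly in the initial time. This is done one annulus of the state space at a time.

\section{Preliminaries}

\subsection{Notation}

We write $\N=\{1,2,\dots\}$, $|\cdot|$ for the Euclidean norm, and $\B^p_R$ for the closed ball of radius $R$ about $0\in\R^p$. The classes $\Ki$ and $\KL$ have their usual meaning. We put $s_+=\max\{s,0\}$ and $\sat(s)=\max\{-1,\min\{s,1\}\}$. For measurable $g:\Rp\to\Rp$, let
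\[
 \Pw(g):=\sup_{t\ge0}\int_t^{t+1}g(s)\,ds .
\]
Summing over unit intervals gives
\begin{equation}\label{eq:filter}
 \int_{t_0}^te^{-(t-s)}g(s)\,ds\le2\Pw(g),\qquad t\ge t_0\ge0.
\end{equation}
Every nondecreasing $G:\Rp\to\Rp$ that vanishes near $0$ has a majorant in $\Ki$, for example $s+\int_1^2G(s\tau)\,d\tau$.

A \emph{modulus} is a continuous nondecreasing $\omega:\Rp\to\Rp$ that vanishes exactly at $0$. It is \emph{Osgood} if $\int_0^1ds/\omega(s)=\infty$. We use Bihari's inequality: if $z\ge0$ is continuous, $\ell\ge0$ is integrable, $\delta>0$ and $z(t)\le\delta+\int_a^t\ell\,\omega(z)$ on $[a,b]$, then $\int_\delta^{z(b)}ds/\omega(s)\le\int_a^b\ell$.

\subsection{The time-varying system and its relaxation}

We study
\begin{equation}\label{eq:sys}
 \dot x=f(t,x,u),\qquad f:\Rp\times\R^n\times\R^m\to\R^n,
\end{equation}
under the standing assumption of \cite{HLRM25}.

\begin{assmpt}\label{ass:standing}
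The function $f$ is Lebesgue measurable in $t$ for each $(\xi,\mu)$, continuous in $(\xi,\mu)$ for each $t$, and bounded on bounded sets, and $f(t,0,0)=0$ for all $t$.
\end{assmpt}

Let $N(s):=\sup\{|f(t,\xi,\mu)|:t,|\xi|,|\mu|\le s\}$. There is a null set $\cT_f\subset\Rp$, empty if $f$ is continuous, such that
\begin{equation}\label{eq:leb}
 \lim_{h\to0^+}\frac1h\int_t^{t+h}\max_{|\xi|,|\mu|\le R}|f(\tau,\xi,\mu)-f(t,\xi,\mu)|\,d\tau=0
 \qquad\forall t\notin\cT_f,\ R>0.
\end{equation}
To see this, apply Lebesgue's differentiation theorem, for each $R\in\N$, to the distance from $f(\tau,\cdot,\cdot)$ to each member of a countable dense subset of $C(\B_R^n\times\B_R^m;\R^n)$.

An \emph{input} is a measurable, locally essentially bounded $u:\Rp\to\R^m$. A \emph{curve} is an absolutely continuous map $y:[a,b]\to\R^n$ with $[a,b]\subset\Rp$. Its \emph{defect} for the input $u$ is
\[
 \Delta(y,u):=\int_a^b|\dot y(t)-f(t,y(t),u(t))|\,dt .
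\]
A \emph{solution} is a curve of zero defect. Solutions exist locally and can be continued while they stay bounded. They need not be unique.

A \emph{relaxed input} is a weakly measurable family $\nu=(\nu_t)_{t\ge0}$ of Borel probability measures on $\R^m$ which, on each bounded time interval, are almost all supported in a common ball. An input $u$ is identified with the family of Dirac measures $\delta_{u(t)}$. A solution for $\nu$, or \emph{relaxed solution}, is a curve that satisfies
\[
 \dot x(t)=\int f(t,x(t),\mu)\,\nu_t(d\mu)
\]
almost everywhere. For $\rho\in\Ki$ we write $\rho[\nu_t]:=\int\rho(|\mu|)\,\nu_t(d\mu)$.

Fix a compact interval $I$ and $M>0$. For relaxed inputs supported in $\B_M^m$, say that $\nu^l\to\nu$ on $I$ if $\int_I\int\phi(t,\mu)\,\nu^l_t(d\mu)\,dt\to\int_I\int\phi(t,\mu)\,\nu_t(d\mu)\,dt$ for every bounded $\phi$ on $I\times\B^m_M$ that is measurable in $t$ and continuous in $\mu$. The set of these relaxed inputs is sequentially compact, and each of them is the limit of a sequence of inputs with values in $\B_M^m$ \cite[Section~IV.2]{War72}. We need the following standard consequence.

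\begin{lem}\label{lem:closure}
Let inputs $u_l$ with $|u_l|\le M$ converge to $\nu$ on $I$. Let $y_l:[a_l,b_l]\to\B_R^n$ be curves with $[a_l,b_l]\subset I$, $a_l\to a$, $b_l\to b$ and $\Delta(y_l,u_l)\to0$, extended continuously by constants to $I$. Then a subsequence of $(y_l)$ converges uniformly to a function $y$ that is a solution for $\nu$ on $[a,b]$.
\end{lem}
\begin{proof}
Up to an error of at most $\Delta(y_l,u_l)$, the value $y_l(t)$ equals
\[
 y_l(a_l)+\int_{[a_l,b_l]\cap[0,t]}f(s,y_l(s),u_l(s))\,ds .
\]
These functions of $t$ have a common Lipschitz constant, so a subsequence of $(y_l)$ converges uniformly to some $y$. Along it, $\max_{|\mu|\le M}|f(s,y_l(s),\mu)-f(s,y(s),\mu)|$ tends to zero boundedly. We may therefore replace $y_l,a_l,b_l$ by $y,a,b$ in the integral and then use $u_l\to\nu$.
\end{proof}

\subsection{Stability properties}

The power of an input, or of a relaxed input, is measured by
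\[
 \norm{u}_{\rho,1}:=\Pw\big(\rho(|u(\cdot)|)\big),\qquad \norm{\nu}_{\rho,1}:=\Pw\big(t\mapsto\rho[\nu_t]\big).
\]

\begin{defin}
System \eqref{eq:sys} is \emph{ISS}, \emph{iISS} or \emph{IPSS} if there are $\beta\in\KL$ and $\gamma,\rho\in\Ki$ such that, respectively,
\begin{align}
 |x(t)|&\le\beta(|x(t_0)|,t-t_0)+\gamma(\norm u_\infty),\label{eq:ISS}\\
 |x(t)|&\le\beta(|x(t_0)|,t-t_0)+\gamma\Big(\int_{t_0}^t\rho(|u(s)|)\,ds\Big),\label{eq:iISS}\\
 |x(t)|&\le\beta(|x(t_0)|,t-t_0)+\gamma(\norm u_{\rho,1})\label{eq:IPSS}
\end{align}
for every input $u$ and every corresponding solution $x$ on any interval $[t_0,t]$. It is \emph{relaxed IPSS} if, for some $\beta,\gamma,\rho$, the bound \eqref{eq:IPSS} holds for all relaxed inputs and their solutions.
\end{defin}

Each of these bounds implies forward completeness. Only the values of the input on $[t_0,t]$ matter, since it can be set to zero elsewhere. The definition of IPSS in \cite{HLRM25} allows any window length, which gives the same property. Clearly, relaxed IPSS implies IPSS, and IPSS implies ISS and iISS.

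When an interval $[a,b]$ is understood, $\int_{|u|>q}$ denotes integration over $\{t\in[a,b]:|u(t)|>q\}$. If $u$ vanishes outside $[a,b]$, then
\begin{equation}\label{eq:split}
 \norm u_{\rho,1}\le\rho(q)+\int_{|u|>q}\rho(|u|)\,dt\qquad\forall q>0.
\end{equation}

\subsection{Lyapunov functions}

For a locally Lipschitz function $V$, let
\[
 D_f^+V(t,\xi,\mu):=\limsup_{h\to0^+}\frac{V(t+h,\xi+hf(t,\xi,\mu))-V(t,\xi)}h .
\]

\begin{defin}[\cite{HLRM25}]
A \emph{dissipation-form ISS-Lyapunov function} for \eqref{eq:sys} is a locally Lipschitz $V:\Rp\times\R^n\to\R$ for which there are $\alpha_1,\alpha_2,\alpha,\chi\in\Ki$ and a null set $\cT$ such that, for all $\xi$ and $\mu$,
\begin{align}
 \alpha_1(|\xi|)\le V(t,\xi)&\le\alpha_2(|\xi|)&&\forall t\ge0,\label{eq:sandwich}\\
 D_f^+V(t,\xi,\mu)&\le-\alpha(|\xi|)+\chi(|\mu|)&&\forall t\notin\cT.\label{eq:diss}
\end{align}
\end{defin}

We use the comparison lemma in the following form (see \cite[Lemma~4.4]{LSW96}). For each continuous positive definite $\sigma$ there is $\beta_\sigma\in\KL$ with this property: if $v$ is absolutely continuous, $v(t_0)\ge0$, $c\ge0$, and $\dot v\le-\sigma(v)$ almost everywhere on $\{v>c\}$, then $v(t)\le\max\{\beta_\sigma(v(t_0),t-t_0),c\}$.

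\section{Necessary and sufficient Lyapunov condition for IPSS}

\subsection{The general case}

The following is our main result.

\begin{thm}\label{thm:main}
Under Assumption~\ref{ass:standing}, the following are equivalent.
\begin{enumerate}[label=\textup{(\alph*)}]
\item System \eqref{eq:sys} has a dissipation-form ISS-Lyapunov function.
\item System \eqref{eq:sys} is relaxed IPSS.
\item There are a locally Lipschitz $V$ and $\alpha_1,\alpha_2,\chi\in\Ki$ such that \eqref{eq:sandwich} holds and
\[
 D_f^+V(t,\xi,\mu)\le-\tfrac12V(t,\xi)+\chi(|\mu|)\qquad\forall t\notin\cT_f,\ \xi\in\R^n,\ \mu\in\R^m.
\]
\end{enumerate}
In \textup{(a)$\Rightarrow$(b)}, one can take $\rho$ equal to the function $\chi$ in \eqref{eq:diss}. If $f$ is continuous, then $V$ in \textup{(c)} can be taken of class $C^\infty$.
\end{thm}

The proof looks at the pieces of a curve on which it fails to approach the origin on schedule.

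\begin{defin}
A \emph{scale} is a family $(r_j,T_j,q_j)_{j\in\Z}$ of positive numbers such that $r_j$ increases strictly from $0$ to $\infty$, $T_j\ge1$, and $q_j\to\infty$ as $j\to+\infty$. A curve $y:[a,b]\to\R^n$ is a \emph{$j$-excursion} if
\[
 r_{j-1}\le|y(t)|\le r_{j+1}\ \text{ on }[a,b],\qquad |y(a)|\le r_j,\qquad b-a\le T_j,
\]
and either $b-a=T_j$ or $|y(b)|=r_{j+1}$.
\end{defin}

If $\Gamma\in\Ki$ and $\Gamma(r)\ge2r$, then $r_0=1$ and $r_{j+1}=\Gamma(r_j)$, $j\in\Z$, define admissible radii. We call a scale \emph{adapted to} $\beta\in\KL$ if its radii arise in this way from $\Gamma(r)=2r+\beta(r,0)$, and $\beta(r_j,T_j)\le r_{j-1}/4$. Checking the two ways in which an excursion can end shows that, for an adapted scale, every $j$-excursion satisfies
\begin{equation}\label{eq:gap}
 |y(b)|\ge\beta(|y(a)|,b-a)+\tfrac34r_{j-1}.
\end{equation}

We need two lemmas, proved in Sections~\ref{sec:pf-ladder} and~\ref{sec:pf-criterion}. The first says that a cost which is large enough on every excursion controls the whole curve. It does not involve $f$.

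\begin{lem}\label{lem:ladder}
Given a scale and nondecreasing functions $g_j:\Rp\to\Rp$, $j\in\Z$, there are $\alpha_1,\alpha_2,\chi\in\Ki$ and numbers $E_j>0$ with the following properties.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\chi(s)\ge E_jg_j(s)$ for all $j$ and all $s>q_j$.
\item Let $y$ be a curve on $[t_0,t_1]$, and let $c\ge0$ be integrable. Suppose that $\int_a^bc\ge E_j$ for all $j$ and $[a,b]\subset[t_0,t_1]$ such that $y|_{[a,b]}$ is a $j$-excursion. Then
\begin{equation}\label{eq:ladder}
 e^{t_1}\alpha_1(|y(t_1)|)\le e^{t_0}\alpha_2(|y(t_0)|)+\int_{t_0}^{t_1}e^\tau c(\tau)\,d\tau .
\end{equation}
\end{enumerate}
\end{lem}

The second produces a Lyapunov function whenever each excursion requires large input values or a definite defect.

\begin{lem}\label{lem:criterion}
Let Assumption~\ref{ass:standing} hold. Suppose that there are a scale and nondecreasing functions $g_j,\lambda_j:\Rp\to\Rp$ such that
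\begin{equation}\label{eq:criterion}
 \int_{|u|>q_j}g_j(|u|)\,dt+\lambda_j(a)\,\Delta(y,u)\ge1
\end{equation}
for every $j\in\Z$, every $j$-excursion $y:[a,b]\to\R^n$ and every input $u$. Then item \textup{(c)} of Theorem~\ref{thm:main} holds, with $V$ of class $C^\infty$ if $f$ is continuous.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(c)$\Rightarrow$(a). Take $\alpha=\alpha_1/2$.

(a)$\Rightarrow$(b). Let $x$ be a solution on $[t_0,t_1]$ for a relaxed input $\nu$ supported there in $\B_M^m$, and put $g(t)=\chi[\nu_t]$. By the theorems of Rademacher and Fubini, for almost every $z\in\B_1^n$ the function $V$ is differentiable at $(t,x(t)+z)$ for almost every $t$. At such points the left side of \eqref{eq:diss} is affine in $f$, so we can average over $\nu_t$ and obtain
\[
 \frac d{dt}V(t,x(t)+z)\le-\alpha(|x(t)+z|)+g(t)+C\max_{|\mu|\le M}|f(t,x(t)+z,\mu)-f(t,x(t),\mu)|,
\]
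where $C$ is a local Lipschitz constant of $V$. Integrate over any subinterval and let $z\to0$. By dominated convergence, $v(t):=V(t,x(t))$ satisfies $\dot v\le-\sigma(v)+g$ almost everywhere, with $\sigma=\alpha\circ\alpha_2^{-1}$.

Assume that $P:=\norm\nu_{\chi,1}$ is finite, and let $w(t)=\int_{t_0}^te^{-(t-s)}g(s)\,ds$. Then $0\le w\le2P$ by \eqref{eq:filter}. Almost everywhere on $\{v-w>\sigma^{-1}(4P)\}$ we have
\[
 \dot v-\dot w\le-\sigma(v)+w\le-\tfrac12\sigma(v-w).
\]
The comparison lemma gives $v(t)\le\beta_{\sigma/2}(v(t_0),t-t_0)+\sigma^{-1}(4P)+2P$. By \eqref{eq:sandwich}, the system is relaxed IPSS with $\rho=\chi$.

(b)$\Rightarrow$(c). Let $\beta,\gamma,\rho$ be given by relaxed IPSS. Take a scale adapted to $\beta$, with
\begin{equation}\label{eq:pq}
 p_j:=\gamma^{-1}(r_{j-1}/4),\qquad q_j:=\rho^{-1}(p_j/2).
\end{equation}
We claim that for $j\in\Z$ and $k\in\N$ there is $\delta_{jk}>0$ such that $\Delta(y,w)\ge\delta_{jk}$ for every $j$-excursion $y$ with $a\le k$ and every input $w$ with $|w|\le q_j+k$ and $\norm w_{\rho,1}\le p_j$.

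Otherwise there are such pairs $(y_l,w_l)$ with $\Delta(y_l,w_l)\to0$. Along a subsequence, the endpoints of their intervals converge and $w_l\to\nu$ on $I=[0,k+T_j]$. Setting $\nu_t=\delta_0$ outside $I$, we have $\norm\nu_{\rho,1}\le p_j$. Lemma~\ref{lem:closure} gives a solution $y$ for $\nu$. It is a $j$-excursion, because the defining conditions pass to the limit. Relaxed IPSS gives $|y(b)|\le\beta(|y(a)|,b-a)+r_{j-1}/4$, contrary to \eqref{eq:gap}. This proves the claim.

With $N_{jk}(s):=N(s+k+T_j+r_{j+1})$, define
\[
 g_j(s):=\frac{2\rho(s)}{p_j}+\sum_{1\le k<s}\frac{2N_{jk}(s)}{\delta_{jk}},\qquad
 \lambda_j(t):=\max_{1\le k\le t+1}\frac1{\delta_{jk}} .
\]
Let $y$ be a $j$-excursion on $[a,b]$, let $u$ be an input, and put $k=\lfloor a\rfloor+1$. If $\int_{|u|>q_j}\rho(|u|)\ge p_j/2$, then \eqref{eq:criterion} holds. If not, let $w$ equal $u$ on $[a,b]\cap\{|u|\le q_j+k\}$ and zero elsewhere. Then $\norm w_{\rho,1}\le p_j$ by \eqref{eq:split}, so
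\[
 \delta_{jk}\le\Delta(y,w)\le\Delta(y,u)+\int_{|u|>q_j+k}2N_{jk}(|u|)\,dt .
\]
Dividing by $\delta_{jk}$ gives \eqref{eq:criterion} again. Lemma~\ref{lem:criterion} completes the proof.
\end{proof}

\subsection{When ordinary inputs suffice}

The next theorem gives the converse asked for in \cite{HLRM25}. One of its alternative hypotheses involves the one-sided inequality
\begin{equation}\label{eq:osg}
 (\xi-\zeta)^\top\big(f(t,\xi,\mu)-f(t,\zeta,\mu)\big)\le\ell(t)\,|\xi-\zeta|\,\omega(|\xi-\zeta|).
\end{equation}

\begin{thm}\label{thm:converse}
Let Assumption~\ref{ass:standing} and at least one of the following conditions hold.
\begin{enumerate}[label=\textup{(R\arabic*)}]
\item For each $k\in\N$ there are an Osgood modulus $\omega$ and an integrable $\ell:[0,k]\to\Rp$ such that, for almost all $t\in[0,k]$, \eqref{eq:osg} holds whenever $1/k\le|\xi|,|\zeta|\le k$ and $|\mu|\le k$.
\item The function $f$ is affine in $\mu$.
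\item $n=1$.
\end{enumerate}
Then \eqref{eq:sys} is IPSS if and only if it has a dissipation-form ISS-Lyapunov function. If $f$ is continuous, this function can be taken of class $C^\infty$.
\end{thm}

Condition (R1) holds if $f$ is Lipschitz in $\xi$ on each bounded set of $(t,\xi,\mu)$. The Lipschitz constants, and $f$ itself, may grow arbitrarily fast with $t$.

\begin{proof}
By Theorem~\ref{thm:main}, it suffices to show that IPSS, with data $\beta,\gamma,\rho$, implies relaxed IPSS. Let $x$ be a solution on $[a,b]$ for a relaxed input $\nu$ supported in $\B_M^m$. All inputs below, including $\nu$, are taken to be zero outside $[a,b]$. We must estimate $|x(b)|$. We may assume that $x$ never vanishes: otherwise, if $x(b)\ne0$, apply the estimate on $[a',b]$ and let $a'$ decrease to the last zero of $x$.

\emph{Case (R1).} This is the classical relaxation argument. Take inputs $u_l\to\nu$ with $|u_l|\le M$, and corresponding solutions $x_l$ with $x_l(a)=x(a)$. They are uniformly bounded by \eqref{eq:IPSS}. By Lemma~\ref{lem:closure}, a subsequence converges uniformly to a solution for $\nu$. Inequality \eqref{eq:osg} survives averaging over $\nu_t$, so by Bihari's inequality solutions for $\nu$ are locally unique in forward time away from the origin. The limit is therefore $x$. The functions $t\mapsto\int_a^t\rho(|u_l|)$ have a common Lipschitz constant and converge pointwise, hence uniformly. Thus $\norm{u_l}_{\rho,1}\to\norm\nu_{\rho,1}$, and \eqref{eq:IPSS} passes to the limit.

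\emph{Case (R2).} Here $x$ is a solution for the input $u(t)=\int\mu\,\nu_t(d\mu)$. The function $\tilde\rho(s)=\int_0^{2s}\rho$ is convex, of class $\Ki$, and satisfies $\tilde\rho(s)\ge s\rho(s)$. Hence $\rho(s)\le\rho(\varepsilon)+\tilde\rho(s)/\varepsilon$ for all $\varepsilon>0$. Let $P=\norm\nu_{\tilde\rho,1}$. Jensen's inequality gives $\norm u_{\tilde\rho,1}\le P$, and therefore $\norm u_{\rho,1}\le\rho(\sqrt P)+\sqrt P$. Substituting this in \eqref{eq:IPSS} proves relaxed IPSS.

\emph{Case (R3).} After a reflection of the state we may assume that $x>0$. Fix $\varepsilon>0$ and put $g(t)=\rho[\nu_t]$. We construct an input of nearly the same power as $\nu$, and a solution that ends at or above $x(b)$.

By measurable selection, choose a measurable $u_0(t)$ that maximizes $f(t,x(t),\cdot)$ on the ball $\{\mu:\rho(|\mu|)\le g(t)\}$. Let $A$ be the set of Lebesgue points $t\in(a,b)\setminus\cT_f$ of $g$ at which $x$ satisfies the relaxed equation and $f(t,x(t),u_0(t))<\dot x(t)$.

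Let $t\in A$. The ball just mentioned has positive $\nu_t$-measure, so $f(t,x(t),\mu_*)>\dot x(t)$ for some $\mu_*\in\B_M^m$. Also, $(\dot x(t),g(t))$ lies in the convex hull of the compact set $\{(f(t,x(t),\mu),\rho(|\mu|)):|\mu|\le M\}$. Giving a small extra weight to $\mu_*$, we find finitely many $\mu_i\in\B_M^m$ and convex weights $\theta_i$ with
\[
 \sum_i\theta_if(t,x(t),\mu_i)>\dot x(t),\qquad\sum_i\theta_i\rho(|\mu_i|)<g(t)+\varepsilon .
\]
On $[t,t+h]$, apply each $\mu_i$ in turn for a time $\theta_ih$, and let $z$ be a corresponding solution with $z(t)=x(t)$. By \eqref{eq:leb}, $z(t+h)=x(t)+h\sum_i\theta_if(t,x(t),\mu_i)+o(h)$. Thus, for all small $h$, we have $z(t+h)\ge x(t+h)$, and the $\rho$-energy of this input is at most $\int_t^{t+h}(g+\varepsilon)$.

By Vitali's covering theorem, almost all of $A$ is covered by countably many disjoint intervals $I_l\subset(a,b)$ of this kind, each of length at most $\varepsilon$. On the interior of each $I_l$, let $(y,u)$ be the solution and input just constructed. Elsewhere on $[a,b]$ let $(y,u)=(x,u_0)$. The function $y$ is bounded and measurable, and may be discontinuous. A unit window partly covers at most two of the $I_l$, so
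\begin{equation}\label{eq:scalarpower}
 \norm u_{\rho,1}\le\norm\nu_{\rho,1}+\varepsilon+2\varepsilon\rho(M).
\end{equation}
Put $F(t)=f(t,y(t),u(t))$. The function $t\mapsto\int_a^tF-y(t)$ is nondecreasing. Indeed, it is constant on each $I_l$ with its right endpoint removed. Between two points that are interior to no $I_l$, its increment is the integral of $F-\dot x$. This integral is nonnegative over each $I_l$, and the integrand is nonnegative almost everywhere outside their union.

Let $w$ be a maximally defined solution of $\dot w=f(t,\max\{w,y(t)\},u(t))$ with $w(a)=x(a)$. Then $w\ge y$. For suppose that $w(t)<y(t)$, let $s=\sup\{\tau\le t:w(\tau)\ge y(\tau)\}$, and take $\tau_l\to s$ in this set. Since $\dot w=F$ almost everywhere on $(s,t)$, the monotonicity above gives
\[
 w(t)-y(t)\ge\int_{\tau_l}^t(\dot w-F)=\int_{\tau_l}^s(\dot w-F)\longrightarrow0,
\]
a contradiction. Hence $w$ solves \eqref{eq:sys}. It is bounded by \eqref{eq:IPSS}, so it exists on $[a,b]$, and
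\[
 x(b)=y(b)\le w(b)\le\beta(x(a),b-a)+\gamma(\norm u_{\rho,1}).
\]
Use \eqref{eq:scalarpower} and let $\varepsilon\to0$.
\end{proof}

We next show that the converse fails under Assumption~\ref{ass:standing} alone. Fix any concave modulus $\omega\le1$ that is \emph{not} Osgood, such as $\min\{1,s^p\}$ with $0<p<1$. Note that $\omega$ is subadditive and $\omega(s)\ge\omega(1)s$ on $[0,1]$. Let $d(s)$ be the distance from $s$ to $\Z$, and let $H(s)=\int_0^sd\tau/\omega(d(\tau))$. Then $H$ is finite and increasing, and $H(s+1)=H(s)+H(1)$.

Suppose that $r>0$ and that a scalar curve $y$ on $[a,b]$ satisfies $\dot y\le-r\omega(d(y))$ and $y\notin\Z$ almost everywhere. Then $-H\circ y$ is nondecreasing, with derivative at least $r$ almost everywhere. Consequently,
\begin{equation}\label{eq:transit}
 r(b-a)\le H(y(a))-H(y(b))\le H(1)\,\big(y(a)-y(b)+1\big).
\end{equation}
The following example adapts the mechanism of Pli\'s's counterexample to the relaxation theorem \cite{Pli63}.

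\begin{prop}\label{prop:plis}
For every concave non-Osgood modulus $\omega\le1$, the continuous time-invariant system
\[
 \dot x_1=-\sat(x_1)\big[\omega\big(d(x_1)+|x_2|\big)+1-|\sat(u)|\big],\qquad \dot x_2=-x_2+\sat(u)
\]
satisfies Assumption~\ref{ass:standing} and is IPSS, but has no dissipation-form ISS-Lyapunov function. For some $C$, its right side satisfies $|f(\xi,\mu)-f(\zeta,\mu)|\le C\omega(|\xi-\zeta|)$ whenever $|\xi-\zeta|\le1$.
\end{prop}
\begin{proof}
Assumption~\ref{ass:standing} is clear, and the last assertion follows from the properties of $\omega$ noted above. By \eqref{eq:filter}, $|x_2(t)|\le e^{-(t-t_0)}|x_2(t_0)|+2\Pw(|u|)$.

The function $y=|x_1|$ is nonincreasing. Suppose that $y(t)>0$, and let $S=\{\tau\in[t_0,t]:y(\tau)\in\Z\}$. Almost everywhere on $S$ we have $\dot y=0$, and therefore $x_2=0$ and $|\sat(u)|=1$. But almost everywhere on $\{x_2=0\}$ we have $\dot x_2=0$, and therefore $\sat(u)=0$. Hence $S$ is null, and \eqref{eq:transit} applies with $r=\sat(y(t))$. Thus
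\[
 y(t)\le y(t_0),\qquad\sat(y(t))\,(t-t_0)\le H(1)\,(y(t_0)+1).
\]
These inequalities express uniform stability and uniform global attractivity, so they give a $\KL$ bound on $|x_1|$ that is independent of the input. The system is therefore IPSS.

For $\nu_t=(\delta_1+\delta_{-1})/2$, every point $(k,0)$ with $k\in\N$ is an equilibrium. Relaxed IPSS would give $k\le\gamma(\rho(1))$ for all $k$. By Theorem~\ref{thm:main}, there is no dissipation-form function.
\end{proof}

Thus no concave non-Osgood modulus can be allowed in (R1), and (R3) does not extend to $n=2$.

\subsection{Proof of Lemma~\ref{lem:ladder}}\label{sec:pf-ladder}

Choose positive numbers $v_j$ such that, with $E_j:=e^{T_j}v_{j+1}$,
\[
 v_j\ge e^{T_j}v_{j-1}\quad(j\in\Z),\qquad E_j\,g_j(|j|)\le q_j\quad(j\le0).
\]
To do so, set $v_2=1$, choose $v_3,v_4,\dots$ successively large enough, and choose $v_1,v_0,\dots$ successively small enough. Since $T_j\ge1$, the $v_j$ increase strictly from $0$ to $\infty$. Define $\alpha_1,\alpha_2\in\Ki$ by linear interpolation of
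\[
 \alpha_1(r_{j+1})=v_{j-1},\qquad\alpha_2(r_{j-1})=v_j .
\]

Put $q_j'=q_j$ for $j>0$ and $q_j'=\max\{q_j,|j|\}$ for $j\le0$. These numbers are positive and tend to infinity as $|j|\to\infty$. Hence $G(s)=\sum_{j:\,q_j'<s}E_jg_j(s)$ is finite, nondecreasing and zero near $0$. Take $\chi\in\Ki$ with $\chi(s)\ge\max\{s,G(s)\}$. This gives (i) for $s>q_j'$. In the remaining case, $j\le0$ and $q_j<s\le|j|$, we have $E_jg_j(s)\le q_j<s\le\chi(s)$.

For (ii), first suppose that $y$ never vanishes. Put $\tau_0=t_0$. Given $\tau_i$, let $j_i$ be the index $j$ with $r_{j-1}<|y(\tau_i)|\le r_j$. Let $\tau_{i+1}$ be the first $t\in(\tau_i,t_1]$ at which $|y(t)|\in\{r_{j_i-1},r_{j_i+1}\}$ or $t-\tau_i=T_{j_i}$, and stop if there is none. The process stops at some $\tau_K$. Otherwise the $\tau_i$ would converge, all late steps would be shorter than $1$, and $|y(\tau_i)|$ would keep moving between distinct members of a finite set of radii, contradicting continuity.

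Consider one step, and write $j=j_i$. If $|y(\tau_{i+1})|=r_{j-1}$, then $j_{i+1}=j-1$ and
\[
 e^{\tau_{i+1}}v_{j_{i+1}}\le e^{\tau_i}e^{T_j}v_{j-1}\le e^{\tau_i}v_{j_i}.
\]
Otherwise $y|_{[\tau_i,\tau_{i+1}]}$ is a $j$-excursion and $j_{i+1}\le j+1$, so
\[
 e^{\tau_{i+1}}v_{j_{i+1}}\le e^{\tau_i}E_j\le\int_{\tau_i}^{\tau_{i+1}}e^\tau c(\tau)\,d\tau .
\]
Since $v_{j_0}\le\alpha_2(|y(t_0)|)$, induction shows that $e^{\tau_K}v_{j_K}$ is at most the right side of \eqref{eq:ladder}. Finally, $t_1-\tau_K\le T_{j_K}$ and $|y(t_1)|\le r_{j_K+1}$, so
\[
 e^{t_1}\alpha_1(|y(t_1)|)\le e^{\tau_K}e^{T_{j_K}}v_{j_K-1}\le e^{\tau_K}v_{j_K}.
\]
This proves \eqref{eq:ladder} for curves without zeros. If $y(t_1)=0$ there is nothing to prove. If $y(t_1)\ne0$ and $y$ has a zero, apply the result on $[t',t_1]$ and let $t'$ decrease to the last zero.\qed

\subsection{Proof of Lemma~\ref{lem:criterion}}\label{sec:pf-criterion}

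\emph{Step 1: a value function.} Let $\alpha_1,\alpha_2,\chi,E_j$ be given by Lemma~\ref{lem:ladder}. Enlarge $\chi$ so that $\chi(s)\ge sN(s)$ for $s\ge1$. Then
\begin{equation}\label{eq:coercive}
 |f(t,\xi,\mu)|/\chi(|\mu|)\to0\quad\text{as }|\mu|\to\infty,\text{ uniformly for bounded }(t,\xi).
\end{equation}
Let $\Omega=\Rp\times(\R^n\setminus\{0\})$. Using a partition of unity, choose a locally Lipschitz $L:\Omega\to[1,\infty)$ with $L(t,\xi)\ge E_j\lambda_j(t)$ whenever $r_{j-1}\le|\xi|\le r_{j+1}$. This is possible because these lower bounds are bounded on compact subsets of $\Omega$.

By a \emph{pair} we mean a curve $y$ without zeros together with an input $u$. Its cost rate is
\[
 c(\tau):=\chi(|u(\tau)|)+L(\tau,y(\tau))\,|\dot y(\tau)-f(\tau,y(\tau),u(\tau))| .
\]
By \eqref{eq:criterion} and Lemma~\ref{lem:ladder}(i), the integral of $c$ over any $j$-excursion of $y$ is at least $E_j$. Hence \eqref{eq:ladder} holds for every pair, on every subinterval. For a pair on $[t,s]$, let
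\[
 J(y,u):=e^s\alpha_1(|y(s)|)-2\int_t^se^\tau c(\tau)\,d\tau .
\]
For $(t,\xi)\in\Omega$, let $W(t,\xi)$ be the supremum of $J$ over all $s\ge t$ and all pairs on $[t,s]$ with $y(t)=\xi$. The choice $s=t$ and the estimate \eqref{eq:ladder} give
\begin{equation}\label{eq:Wbounds}
 e^t\alpha_1(|\xi|)\le W(t,\xi)\le e^t\alpha_2(|\xi|).
\end{equation}
By concatenation, every pair on $[t,t']$ satisfies
\begin{equation}\label{eq:DP}
 W(t',y(t'))\le W(t,y(t))+2\int_t^{t'}e^\tau c(\tau)\,d\tau .
\end{equation}

\emph{Step 2: $W$ is locally Lipschitz on $\Omega$.} Fix a compact interval $I\subset\Rp$ of length $1$ and a closed ball $B$ that does not contain $0$. Below, $C$ denotes constants that depend only on $I$ and $B$. Let $\xi,\xi'\in B$ and $t,t+h\in I$ with $h>0$. Applying \eqref{eq:DP} to the straight segment from $\xi$ to $\xi'$, with zero input, gives
\[
 W(t+h,\xi')\le W(t,\xi)+C(h+|\xi-\xi'|).
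\]

For the opposite inequality, take a pair on $[t,s]$ with $y(t)=\xi$ and $J(y,u)\ge e^t\alpha_1(|\xi|)$. Only such pairs matter in the supremum defining $W(t,\xi)$. Applying \eqref{eq:ladder} on $[t,s]$, on $[t,\tau]$ and on $[\tau,s]$, in this order, we get for $\tau\in[t,s]$
\begin{equation}\label{eq:apriori}
 \int_t^se^{\tau'}c(\tau')\,d\tau'\le e^t\alpha_2(|\xi|),\qquad
 \alpha_1(|y(\tau)|)\le2\alpha_2(|\xi|),\qquad
 e^t\alpha_1(|\xi|)\le e^\tau\alpha_2(|y(\tau)|).
\end{equation}
Let $\sigma=\min\{s,t+3h\}$. By \eqref{eq:apriori}, $y([t,\sigma])$ lies in a compact subset of $\R^n\setminus\{0\}$ that depends only on $B$. By \eqref{eq:coercive}, $L(\tau,y)|f(\tau,y,u)|\le\chi(|u|)+C$ on $[t,\sigma]$, and hence $L(\tau,y)|\dot y|\le c+C$ there.

Build a new pair, starting from $\xi'$ at time $t+h$, as follows.
\begin{itemize}
\item On $[t+h,t+2h]$, move along the segment from $\xi'$ to $\xi$, with zero input.
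\item On $[t+2h,t+3h]$, traverse $y|_{[t,\sigma]}$ by an affine change of time, with zero input.
\item If $s>t+3h$, continue with $(y,u)$ on $[t+3h,s]$. Otherwise stop.
\end{itemize}
The new pair ends at $y(s)$, at a time not earlier than $s$. Its weighted cost $\int e^\tau c$ on the first piece is at most $C(h+|\xi-\xi'|)$. On the second piece, time has been displaced by at most $3h$, which multiplies $e^\tau L(\tau,\cdot)$ by at most $1+Ch$. The weighted cost of that piece is therefore at most
\[
 Ch+(1+Ch)\int_t^\sigma e^\tau L(\tau,y)|\dot y|\,d\tau\le\int_t^\sigma e^\tau c\,d\tau+Ch,
\]
where we used the first bound in \eqref{eq:apriori}. It follows that $W(t+h,\xi')\ge J(y,u)-C(h+|\xi-\xi'|)$. Taking the supremum, we obtain
\[
 |W(t+h,\xi')-W(t,\xi)|\le C(h+|\xi-\xi'|).
\]
Two points with the same time coordinate are compared through a third point at a nearby time.

\emph{Step 3: dissipation.} Let $(t,\xi)\in\Omega$ with $t\notin\cT_f$, and let $\mu\in\R^m$. Apply \eqref{eq:DP} on $[t,t+h]$ to $y(\tau)=\xi+(\tau-t)f(t,\xi,\mu)$ and $u\equiv\mu$. By \eqref{eq:leb} and the continuity of $f(t,\cdot,\mu)$, the defect is $o(h)$. Thus $D_f^+W(t,\xi,\mu)\le2e^t\chi(|\mu|)$. The function $U:=e^{-t}W$ therefore satisfies $\alpha_1(|\xi|)\le U\le\alpha_2(|\xi|)$ and
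\begin{equation}\label{eq:Udiss}
 D_f^+U\le-U+2\chi\qquad\text{on }\Omega,\text{ for }t\notin\cT_f .
\end{equation}
Here and below, $\chi$ stands for $\chi(|\mu|)$.

\emph{Step 4: smoothing on $\Omega$.} If $f$ is not continuous, put $\tilde U=U$. If it is, we use the usual smoothing procedure (cf.\ \cite{LSW96}), with \eqref{eq:coercive} taking care of unbounded $\mu$. By \eqref{eq:coercive}, the functions $f(\cdot,\cdot,\mu)/(1+\chi(|\mu|))$, $\mu\in\R^m$, are uniformly bounded and equicontinuous on compact sets.

Let $(\psi_i)_{i\in\N}$ be a smooth, locally finite partition of unity on $\Omega$ with compact supports $K_i$. There are constants $C_i$ with $|D_f^+\psi_i|\le C_i(1+\chi)$. Choose $\varepsilon_i>0$ with
\[
 \varepsilon_i(1+C_i)\le2^{-i-2}\min\{1,\min\nolimits_{K_i}U\}.
\]
At almost every point of $\Omega$, \eqref{eq:Udiss} reads $\partial_tU+\partial_\xi U\,f\le-U+2\chi$ for all $\mu$. Convolve $U$ with a sufficiently narrow mollifier that samples only later times. By equicontinuity, this gives a smooth function $U_i$ near $K_i$ such that, on $K_i$ and for all $\mu$,
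\[
 |U_i-U|\le\varepsilon_i,\qquad D_f^+U_i\le-U+2\chi+\varepsilon_i(1+\chi).
\]
The function $\tilde U=\sum_i\psi_iU_i$ is smooth, and $|\tilde U-U|\le U/4$. Since $\sum_iD_f^+\psi_i=0$,
\[
 D_f^+\tilde U=\sum_i\psi_iD_f^+U_i+\sum_i(U_i-U)D_f^+\psi_i\le-U+2\chi+\tfrac14\min\{1,U\}(1+\chi).
\]
Whether or not $f$ is continuous, we now have on $\Omega$
\[
 \tfrac34\alpha_1(|\xi|)\le\tilde U\le\tfrac54\alpha_2(|\xi|),\qquad D_f^+\tilde U\le-\tfrac12\tilde U+3\chi\quad(t\notin\cT_f).
\]

\emph{Step 5: the origin.} Put $\tilde U(t,0)=0$. For $k\in\N$, let $\kappa_k:\Rp\to\Rp$ be smooth and convex, vanish exactly on $[0,1/k]$, and satisfy $0\le\kappa_k'\le1$. The function $\kappa_k\circ\tilde U$ vanishes for small $|\xi|$. It is therefore locally Lipschitz on $\Rp\times\R^n$, and smooth if $f$ is continuous. Choose $b_k\in(0,2^{-k}]$ so that on $[0,k]\times\B_k^n$ the Lipschitz constant of $b_k\,\kappa_k\circ\tilde U$ is at most $2^{-k}$. In the smooth case, require the same of its $C^k$ norm.

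The sum $\kappa=\sum_kb_k\kappa_k$ is a convex $C^1$ function of class $\Ki$, with $\kappa'\le1$ and $s\kappa'(s)\ge\kappa(s)$. The function $V=\kappa\circ\tilde U$ is locally Lipschitz, is smooth if $f$ is continuous, and satisfies bounds of the form \eqref{eq:sandwich}. For $\xi\ne0$ and $t\notin\cT_f$,
\[
 D_f^+V=\kappa'(\tilde U)\,D_f^+\tilde U\le-\tfrac12V+3\chi .
\]
On a small enough neighborhood of $(t,0)$, any given finite number of terms of the series vanish, so the Lipschitz constant of $V$ there is as small as we wish. Hence $D_f^+V(t,0,\mu)=0$, and the inequality also holds at $\xi=0$.\qed

\section{When ISS and iISS imply IPSS}

\subsection{ISS and iISS together are not sufficient}

We give two scalar counterexamples to the equivalence asked about in \cite{HLRM25}. In both, the input combines a bounded background, which is harmless by ISS, with pulses of small energy, which are harmless by iISS. The two examples will also show that each hypothesis of Theorem~\ref{thm:ISS} is needed.

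In both cases, solutions satisfy
\begin{equation}\label{eq:exiISS}
 \tfrac d{dt}|x|\le-\sat(|x|)+2|u|
\end{equation}
almost everywhere. This implies iISS, by the comparison lemma applied to $|x(t)|-2\int_{t_0}^t|u|$.

\begin{prop}\label{prop:spikes}
Let $a:\Rp\to\Rp$ be smooth, vanish outside the intervals $[k,k+1/k]$, $k\in\N$, and have integral $1$ over each of them. The locally Lipschitz system
\[
 \dot x=-\sat(x)+u-a(t)\sgn(x)\,(|x|-|u|)_+
\]
satisfies Assumption~\ref{ass:standing} and is ISS and iISS, but is not IPSS.
\end{prop}
\begin{proof}
Assumption~\ref{ass:standing} and \eqref{eq:exiISS} are clear. With $M=\norm u_\infty$ we also have $\frac d{dt}|x|\le M-a(t)(|x|-M)$. Since $\int_s^ta\ge t-s-2$, this gives the ISS bound
\[
 |x(t)|\le e^2e^{-(t-t_0)}|x(t_0)|+(1+e^2)M .
\]
Suppose that \eqref{eq:IPSS} holds. Given $R\ge2$, take an integer $t_0\ge2+2\rho(R)$. Let $u=R$ on the intervals $[k,k+1/k]$ with $k\ge t_0$, and $u=2$ elsewhere. Then $\norm u_{\rho,1}\le\rho(2)+1$. The solution with $x(t_0)=0$ satisfies $\dot x\ge1$ until it reaches $R$. Hence $R\le\gamma(\rho(2)+1)$ for all $R\ge2$, which is impossible.
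\end{proof}

The second example has bounded dynamics.

\begin{prop}\label{prop:bounded}
Let $\omega\le1$ be a concave non-Osgood modulus, let $\theta(t)=\log(1+t)$, and let
\[
 f(t,\xi,\mu)=-\sat(\xi)\Big[1-\sat(|\mu|)+\sat(|\mu|)\,\omega\big(d(|\xi|-\theta(t))+\dot\theta(t)\big)\Big]+\sat\big((|\mu|-|\xi|)_+\big).
\]
Then $f$ is locally Lipschitz, satisfies Assumption~\ref{ass:standing} and $|f|\le2$, and $|f(t,\xi,\mu)-f(t,\zeta,\mu)|\le C\omega(|\xi-\zeta|)$ for some constant $C$. The system is ISS and iISS, but is not IPSS.
\end{prop}
\begin{proof}
The function $f$ is locally Lipschitz because $\dot\theta>0$ and a concave function is locally Lipschitz on $(0,\infty)$. The other properties of $f$ follow from $\omega\le1$, the subadditivity of $\omega$, and $\omega(s)\ge\omega(1)\min\{s,1\}$. The bracket is at least $1-\sat(|\mu|)$, which gives \eqref{eq:exiISS}.

The bracket is also at least $\omega(d(|\xi|-\theta(t)))$. Let $M=\norm u_\infty$. Almost everywhere on $\{|x|>M\}$,
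\[
 \tfrac d{dt}|x|\le-\sat(|x|)\,\omega\big(d(|x|-\theta)\big).
\]
If $|x(t)|>M$, it follows that $|x|$ is nonincreasing on $[t_0,t]$. Then $y=|x|-\theta$ is strictly decreasing there, and \eqref{eq:transit} applies with $r=\sat(|x(t)|)$. Thus either $|x(t)|\le M$, or
\[
 |x(t)|\le|x(t_0)|\quad\text{and}\quad\sat(|x(t)|)\,(t-t_0)\le H(1)\big(|x(t_0)|+\log(1+t-t_0)+1\big).
\]
The second alternative gives a $\KL$ bound, so the system is ISS.

Suppose that it is IPSS. Since (R1) holds, it is relaxed IPSS by Theorems~\ref{thm:main} and~\ref{thm:converse}, with some data $\beta,\gamma,\rho$. Let $R>2$. The function $\lambda=\omega(\dot\theta)+\dot\theta$ decreases to zero. Choose $t_0$ with $\theta(t_0)\in\N$ and $\lambda(t_0)\,(1+\rho(R+1))\le1$. For $t\ge t_0$, put
\[
 x(t)=2+\theta(t)-\theta(t_0),\qquad\nu_t=(1-\lambda(t))\,\delta_1+\lambda(t)\,\delta_{R+1}.
\]
While $x(t)\le R$, we have $f(t,x(t),1)=-\omega(\dot\theta(t))$ and $f(t,x(t),R+1)=1-\omega(\dot\theta(t))$. Their $\nu_t$-average is $\dot\theta(t)$, so $x$ is a solution for $\nu$ until it reaches $R$. Since $\rho[\nu_t]\le\rho(1)+1$, we get $R\le\beta(2,0)+\gamma(\rho(1)+1)$ for all $R>2$, which is impossible.
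\end{proof}

\subsection{Necessary and sufficient condition for IPSS from iISS}

For time-invariant Lipschitz systems, ISS is equivalent to the integral-to-integral estimate \eqref{eq:intint} below \cite{Son98}, and to the exponentially weighted estimate \eqref{eq:fading} \cite{PW96}. In the time-varying case these estimates characterize IPSS as follows.

\begin{thm}\label{thm:iISS}
Under Assumption~\ref{ass:standing}, the following are equivalent.
\begin{enumerate}[label=\textup{(\alph*)}]
\item System \eqref{eq:sys} is IPSS.
\item There are $\alpha_1,\alpha_2,\chi\in\Ki$ such that all solutions satisfy
\begin{equation}\label{eq:fading}
 \alpha_1(|x(t)|)\le e^{-(t-t_0)}\alpha_2(|x(t_0)|)+\int_{t_0}^te^{-(t-s)}\chi(|u(s)|)\,ds .
\end{equation}
\item System \eqref{eq:sys} is iISS, and there are $\alpha,\alpha_0,\rho\in\Ki$ such that all solutions satisfy
\begin{equation}\label{eq:intint}
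 \int_{t_0}^t\alpha(|x(s)|)\,ds\le\alpha_0(|x(t_0)|)+\int_{t_0}^t\rho(|u(s)|)\,ds .
\end{equation}
\end{enumerate}
\end{thm}
\begin{proof}
Item (b) implies (a) by \eqref{eq:filter}. It also implies iISS, and integration in $t$ gives \eqref{eq:intint}. Hence (b) implies (c).

To prove (b), it suffices to find a scale and nondecreasing functions $g_j$ such that
\begin{equation}\label{eq:solcrit}
 \int_{|u|>q_j}g_j(|u|)\,dt\ge1
\end{equation}
whenever a solution $x$ for $u$ on $[a,b]$ is a $j$-excursion. Indeed, Lemma~\ref{lem:ladder} then applies to every solution with $c=\chi(|u|)$.

(a)$\Rightarrow$(b). Take a scale adapted to $\beta$, with $p_j,q_j$ as in \eqref{eq:pq}, and let $g_j=2\rho/p_j$. If \eqref{eq:solcrit} failed, then \eqref{eq:split} and \eqref{eq:IPSS} would give $|x(b)|\le\beta(|x(a)|,b-a)+r_{j-1}/4$, contrary to \eqref{eq:gap}.

(c)$\Rightarrow$(b). We may use the same $\rho$ in \eqref{eq:iISS} and \eqref{eq:intint}. Generate the radii by $\Gamma(r)=2r+\beta(r,0)+\gamma(3\alpha_0(r))$, and put
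\[
 T_j=1+\frac{4\alpha_0(r_j)}{\alpha(r_{j-1})},\qquad q_j=\rho^{-1}\big(\alpha(r_{j-1})/2\big),\qquad g_j=\frac\rho{\alpha_0(r_j)} .
\]
If \eqref{eq:solcrit} failed on a $j$-excursion, then $\int_a^b\rho(|u|)\le\alpha_0(r_j)+(b-a)\alpha(r_{j-1})/2$. By \eqref{eq:intint}, we would have $(b-a)\alpha(r_{j-1})\le4\alpha_0(r_j)$. Thus $b-a<T_j$ and $\int_a^b\rho(|u|)\le3\alpha_0(r_j)$. Then \eqref{eq:iISS} gives $|x(b)|<r_{j+1}$, so $x$ is not a $j$-excursion after all.
\end{proof}

\subsection{Sufficient condition for IPSS from ISS}

We finally weaken the hypotheses under which ISS was shown in \cite[Section~4.2]{HLRM25} to yield a dissipation-form function.

\begin{assmpt}\label{ass:uniform}
The function $f$ satisfies Assumption~\ref{ass:standing} and the following conditions.
\begin{enumerate}[label=\textup{(U\arabic*)}]
\item For each $R>0$, the function $F_R(t):=\max_{|\xi|,|\mu|\le R}|f(t,\xi,\mu)|$ satisfies $\Pw((F_R-K)_+)\to0$ as $K\to\infty$.
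\item There is $\varphi\in\Ki$ with this property: for all $0<r<R$ there are an Osgood modulus $\omega$ and a function $\ell\ge0$ with $\Pw(\ell)<\infty$ such that, for almost all $t\ge0$, \eqref{eq:osg} holds whenever $r\le|\xi|,|\zeta|\le R$ and $|\mu|\le\varphi(r)$.
\end{enumerate}
\end{assmpt}

Condition (U1) holds if each $F_R$ is bounded, or more generally if $\Pw(F_R^p)<\infty$ for some $p>1$. The hypotheses of \cite[Section~4.2]{HLRM25} imply Assumption~\ref{ass:uniform}. The latter requires no continuity in time and no Lipschitz dependence on the input. Its Osgood condition is one-sided, and is imposed only away from the origin and for inputs that are small relative to the state.

\begin{thm}\label{thm:ISS}
Under Assumption~\ref{ass:uniform}, ISS, IPSS and the existence of a dissipation-form ISS-Lyapunov function are equivalent. If $f$ is continuous, the function can be taken of class $C^\infty$.
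\end{thm}
\begin{proof}
By Theorem~\ref{thm:main} and Lemma~\ref{lem:criterion}, it suffices to derive \eqref{eq:criterion} from \eqref{eq:ISS}. Take a scale adapted to $\beta$, with
\[
 q_j=\min\{\gamma^{-1}(r_{j-1}/4),\ \varphi(r_{j-1}/2)\}.
\]
Let $\omega_j,\ell_j$ be given by (U2) for $r=r_{j-1}/2$ and $R=2r_{j+1}$. Since $\omega_j$ is Osgood, there is $\delta_j\in(0,r_{j-1}/2)$ with
\begin{equation}\label{eq:deltaj}
 \int_{\delta_j}^{r_{j-1}/2}\frac{ds}{\omega_j(s)}>(T_j+1)\,\Pw(\ell_j).
\end{equation}

Let $y$ be a $j$-excursion on $[a,b]$, and let $w$ be an input with $|w|\le q_j$. We claim that $\Delta(y,w)\ge\delta_j$. Let $x$ be a solution for $w$ with $x(a)=y(a)$, and put $z=|y-x|$. By \eqref{eq:ISS} and \eqref{eq:gap}, $z(b)\ge r_{j-1}/2$. Up to the first time at which $z=r_{j-1}/2$, both curves stay in the annulus $r_{j-1}/2\le|\xi|\le2r_{j+1}$, so \eqref{eq:osg} gives
\[
 z(t)\le\Delta(y,w)+\int_a^t\ell_j\,\omega_j(z)\,ds .
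\]
If $\Delta(y,w)<\delta_j$, then Bihari's inequality contradicts \eqref{eq:deltaj}. This proves the claim.

By (U1), there are numbers $K_{jk}\ge0$, nondecreasing in $k\in\N$, with
\[
 (T_j+1)\,\Pw\big((2F_{r_{j+1}+k}-K_{jk})_+\big)\le2^{-k-1}\delta_j .
\]
Given any input $u$, apply the claim to the input $w$ that equals $u$ where $|u|\le q_j$ and is zero elsewhere. Splitting the integral according to the value $k=\lceil|u(t)|\rceil$, we get
\[
 \delta_j\le\Delta(y,u)+\int_{|u|>q_j}2F_{r_{j+1}+\lceil|u(t)|\rceil}(t)\,dt
 \le\Delta(y,u)+\int_{|u|>q_j}K_{j,\lceil|u(t)|\rceil}\,dt+\frac{\delta_j}2 .
\]
This is \eqref{eq:criterion}, with $\lambda_j\equiv2/\delta_j$, $g_j(0)=0$ and $g_j(s)=2K_{j,\lceil s\rceil}/\delta_j$ for $s>0$.
\end{proof}

\begin{rem}
Neither hypothesis can be dropped, even if iISS is assumed in addition to ISS. The right side in Proposition~\ref{prop:spikes} is nonincreasing in $\xi$, so it satisfies (U2) with $\ell=0$, and it has $\Pw(F_R)<\infty$ for every $R$. Thus the sufficient condition $\Pw(F_R^p)<\infty$ cannot be extended to $p=1$. The system in Proposition~\ref{prop:bounded} satisfies (U1), and shows that no concave non-Osgood modulus can be allowed in (U2).
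\end{rem}

\section{Conclusion}

For locally bounded Carath\'eodory systems, dissipation-form ISS-Lyapunov functions characterize IPSS under relaxed inputs. They characterize IPSS itself for scalar systems, for input-affine systems and under a local one-sided Osgood condition, but not in general. IPSS is strictly stronger than ISS together with iISS. It is equivalent to iISS together with an integral-to-integral estimate, and it reduces to ISS under Assumption~\ref{ass:uniform}. Our converse construction may enlarge the function that measures input power, and the Lipschitz constants obtained are local in time. We have not determined which supply rates are attainable for a given system.

\end{document}
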